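\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hM}{\hat{\mathbf{M}}}
\newcommand{\ML}{\mathbf{M}_{\mathcal{D}_{L}}}
\newcommand{\hML}{\hat{\mathbf{M}}_{\mathcal{D}_{L}}}
\newcommand{\DL}{\boldsymbol{\Delta}_{L}}
\newcommand{\ha}{\hat{\mathbf{a}}_{L}}
\newcommand{\astar}{\mathbf{a}^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
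\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence of RAIN-FIT: A Short Proof from a Translation Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the almost sure convergence of RAIN-FIT, the
algorithm of Sleem, Kiani, and Lagoa for fitting an implicit surface to noisy
points. Because noise compensation commutes with translation, the error of the
compensated matrix is an average of independent, identically distributed
(i.i.d.) terms with bounded weights. The i.i.d.\ strong law and the triangle
inequality then finish the proof, with no variance estimate and no eigenvector
perturbation theorem. We also make precise the theorem's premise that the
noiseless matrix has a one-dimensional null space. For i.i.d.\ surface points,
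the premise suffices as stated. For deterministic points, it has to be read in
the limit, and a counterexample shows that the theorem is false otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting an implicit surface to exact data amounts to finding a null vector of a
matrix of averaged feature products. Measurement noise biases this matrix.
RAIN-FIT \cite{rainfit} removes the bias for a class of features that includes
polynomial, trigonometric, and exponential families. Its main guarantee
\cite[Theorem~1]{rainfit} is that the estimated coefficient vector converges
almost surely to the true one, up to sign.

\subsection{Related Works}
For polynomial features and Gaussian noise, bias removal is known as adjusted
least squares. It was introduced for quadrics by Kukush, Markovsky, and Van
Huffel \cite{kukush}. Shklyar proved strong consistency for general algebraic
hypersurfaces, assuming that the second smallest eigenvalue of the noiseless
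matrix stays away from zero; see the account in \cite[Theorem~2]{usevich}. In
that setting, the correction is known to commute with affine maps
\cite{shklyar}, \cite[Lemma~2]{usevich}. More recently, Gonz\'alez-Sanz
\emph{et al.} \cite{gonzalez} used tensor moments to estimate general algebraic
sets under Gaussian noise.

The closest earlier argument that allows non-Gaussian noise is that of
Hojjatinia, Lagoa, and Dabbene \cite[Theorem~1]{hojjatinia}, given for switched
systems. It obtains unbiasedness by recursion on the degree, bounds the variances
of the corrected entries uniformly, and applies Kolmogorov's strong law for
non-identically distributed variables. The usual way to pass from the matrix to
its singular vector is then a perturbation theorem, such as that of Davis and
Kahan \cite{davis}. The article \cite{rainfit} defers both of its proofs to a
companion reference, which we have not been able to consult. We therefore compare
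our proof with the route just described.

That route is not enough under the hypotheses of \cite{rainfit}. They give the
features a finite variance, whereas the matrix contains products of features,
whose variance can be infinite (Example~\ref{ex:line}).

\subsection{Key Contributions}
We replace the recursive mean computation and the variance bounds by one matrix
identity, which separates each surface point from its noise
(Lemma~\ref{lem:translation}). After it, the only limit theorem needed is the
i.i.d.\ strong law. The singular vector is controlled by one chain of triangle
inequalities, so the eigenvalues of the possibly indefinite estimated matrix
never have to be located. The proof covers all the features and noise
distributions allowed in \cite{rainfit}.

The ingredients have precedents. Lemma~\ref{lem:translation} extends the
translation case of the Gaussian property in \cite{shklyar,usevich} to general
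features and noise. The strong law with bounded weights is known
\cite{choi,cuzick}, and we derive the case we need by rounding the weights. The
last step is an elementary residual estimate in the spirit of \cite{davis}. Our
contribution is the reduction of the convergence theorem to these steps, each of
which is proved below.

One point of the statement needs care. In \cite{rainfit}, the theorem is preceded
by the assertion that the noiseless null space has dimension one. This does not
follow from the four numbered assumptions, so it is a premise of the theorem. We
first prove a convergence statement that uses only the four assumptions. It gives
the conclusion of \cite{rainfit} whenever the premise holds in the limit.
Section~\ref{sec:null} shows that the premise at finite sample sizes is enough
for i.i.d.\ points, and that it is not enough for arbitrary deterministic points,
whatever estimator is used.

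\textbf{Notation:} Vectors and matrices are written in bold, and $\|\cdot\|$ is
the Euclidean or Frobenius norm. Expectations act entrywise, and
$\mathbf{e}_{1},\mathbf{e}_{2},\dots$ are the coordinate vectors. By the
\emph{strong law} we mean that
$\frac{1}{L}\sum_{t\le L}\xi_{t}\to\EX[\xi_{1}]$ almost surely (a.s.) for
i.i.d.\ variables with $\EX|\xi_{1}|<\infty$.

\section{Surface Learning}\label{sec:surface}
Let $\bb:\mathbb{R}^{n}\to\mathbb{R}^{N}$ be a vector of measurable features.
The points $\bx_{1},\bx_{2},\dots$ lie on the surface
$\{\bx:\bb(\bx)^{\top}\astar=0\}$, where $\|\astar\|=1$, and we observe
$\by_{t}=\bx_{t}+\beps_{t}$. The points are treated as deterministic. Random
points independent of the noise are covered by conditioning. Let
$\mathcal{D}_{L}$ consist of the first $L$ points, and set
\[
\bM(\bx)=\bb(\bx)\bb(\bx)^{\top},\qquad
\ML=\frac{1}{L}\sum_{t=1}^{L}\bM(\bx_{t}).
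\]
The matrix $\ML$ is positive semidefinite, and $\ML\astar=\mathbf{0}$.

\begin{problem}
From $\by_{1},\dots,\by_{L}$, compute a unit vector whose distance to
$\{\astar,-\astar\}$ tends to zero a.s.
\end{problem}

\section{RAIN-FIT Algorithm}\label{sec:algorithm}
The algorithm replaces the unavailable matrix $\bM(\bx_{t})$ by a compensated
matrix $\hM(\by_{t})$. We recall its construction after an example of the
structure behind our proof.

\subsection{Motivation}
\begin{example}\label{ex:line}
Let $\bb(x)=[1,x]^{\top}$, and let the noise have mean zero and variance $s^{2}$.
Compensation replaces $y^{2}$ by $y^{2}-s^{2}$, so
\[
\hM(x+\epsilon)-\bM(x)=
\begin{bmatrix}1&0\\x&1\end{bmatrix}
\begin{bmatrix}0&\epsilon\\ \epsilon&\epsilon^{2}-s^{2}\end{bmatrix}
\begin{bmatrix}1&x\\0&1\end{bmatrix}.
\]
The outer factors depend only on the point. The middle factor depends only on the
noise and has mean zero, although its last entry has infinite variance when
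$\EX[\epsilon^{4}]=\infty$.
\end{example}

We will see that the error factors in this way for every admissible set of
features.

\subsection{Conditions on Features and Noise}
The features come in finite blocks $\bb^{(0)}=1,\bb^{(1)},\bb^{(2)},\dots$ of
increasing order. For a model order $\gamma\ge1$, the vector $\bb$ stacks the
blocks of orders $0,\dots,\gamma$. Products of features have order up to
$2\gamma$, so we let $\bphi$ stack the blocks of orders $0,\dots,2\gamma$. Let
$\mathcal{V}$ be the finite-dimensional space of functions spanned by the entries
of $\bphi$. The assumptions are numbered as in \cite{rainfit}, and the first is
the matrix form of its separation and product properties
\cite[Eqs.~(6) and (7)]{rainfit}.

\begin{assumption}\label{as:features}
The entries of $\bM(\cdot)$ belong to $\mathcal{V}$, and for all
$\bx,\bz\in\mathbb{R}^{n}$,
\begin{equation}\label{eq:separation}
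\bb(\bx+\bz)=\bR(\bx)\bb(\bz),\qquad \bphi(\bx+\bz)=\bS(\bx)\bphi(\bz).
\end{equation}
The matrices $\bR(\bx)$ and $\bS(\bx)$ are block lower triangular. Their entries
are fixed linear combinations of the entries of $\bb(\bx)$ and $\bphi(\bx)$,
respectively.
\end{assumption}

\begin{assumption}\label{as:noise}
The vectors $\beps_{t}$ are independent copies of a vector $\beps$ with
distribution $f_{\bth}$.
\end{assumption}

\begin{assumption}\label{as:invertible}
The matrix $\bA=\EX[\bS(\beps)]$ exists, and its diagonal blocks $\bA_{jj}$ are
invertible.
\end{assumption}

\begin{remark}
The block $\bA_{jm}$ is denoted $\bA^{\top}(m,j;f_{\bth})$ in \cite{rainfit}.
There, the compensation is displayed for orders up to $\gamma$ and then applied
to products of features. The conditions on $\bphi$ above spell out what that
application requires in order to define $\hM$. We do not need the further
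hypotheses in \cite{rainfit} that $\beps$ has a density and i.i.d.\ coordinates.
\end{remark}

\subsection{Noise Compensation}
RAIN-FIT computes compensated features by the recursion
\cite[Eq.~(16)]{rainfit}
\[
\hat{\bb}^{(j)}=\bA_{jj}^{-1}\Big(\bb^{(j)}(\by)
-\sum_{m<j}\bA_{jm}\hat{\bb}^{(m)}\Big).
\]
This is forward substitution, and its output is $\bA^{-1}\bphi(\by)$. Writing
$M_{k\ell}=\bp_{k\ell}^{\top}\bphi$ with constant vectors
$\bp_{k\ell}=\bp_{\ell k}$, the compensated matrices are therefore
\begin{equation}\label{eq:Mhat}
\hat{M}_{k\ell}(\by)=\bp_{k\ell}^{\top}\bA^{-1}\bphi(\by),\qquad
\hML=\frac{1}{L}\sum_{t=1}^{L}\hM(\by_{t}).
\end{equation}
The estimate $\ha$ is a singular vector for the smallest singular value of
$\hML$. In other words, it minimizes $\|\hML\mathbf{a}\|$ over unit vectors
$\mathbf{a}$, and any minimizer may be taken. As in \cite[Algorithm~2]{rainfit},
the noise parameter $\bth$ is an input; Remark~\ref{rem:grid} discusses its
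selection from data.

\section{Algorithm Convergence Analysis}\label{sec:convergence}
The last assumption bounds the features on the data.

\begin{assumption}\label{as:data}
For all $t$ and $i$, we have $\bb(\bx_{t})^{\top}\astar=0$ and
$|b_{i}(\bx_{t})|\le c_{1}<\infty$, and $b_{i}(\beps)$ has finite mean and
variance.
\end{assumption}

By \eqref{eq:separation}, the noiseless matrix obeys
\begin{equation}\label{eq:Mshift}
\bM(\bx+\bz)=\bR(\bx)\bM(\bz)\bR(\bx)^{\top}.
\end{equation}
The main observation is that the compensated matrix obeys the same rule.

\begin{lemma}\label{lem:translation}
We have $\EX[\hM(\beps)]=\bM(\mathbf{0})$ and, for all
$\bx,\bz\in\mathbb{R}^{n}$,
\begin{equation}\label{eq:Mhatshift}
\hM(\bx+\bz)=\bR(\bx)\hM(\bz)\bR(\bx)^{\top}.
\end{equation}
\end{lemma}
\begin{proof}
For $h\in\mathcal{V}$, let $(Th)(\bz)=\EX[h(\beps+\bz)]$. By
\eqref{eq:separation}, $T\bphi=\bA\bphi$. Since $\bA$ is invertible, $T$ maps the
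finite-dimensional space $\mathcal{V}$ onto itself, and so is injective. By
\eqref{eq:Mhat}, $T\hM=\bM$, which at $\bz=\mathbf{0}$ is the first claim. Now
fix $\bx$. As functions of $\bz$, both sides of \eqref{eq:Mhatshift} have entries
in $\mathcal{V}$, and $T$ maps them to the two sides of \eqref{eq:Mshift}. By
injectivity, they are equal.
\end{proof}

\begin{lemma}\label{lem:matrix}
The error $\DL=\hML-\ML$ tends to zero a.s.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:translation}, the matrices
$\bZ_{t}=\hM(\beps_{t})-\bM(\mathbf{0})$ are i.i.d.\ with mean zero. Taking
$\bz=\beps_{t}$ in \eqref{eq:Mhatshift} and $\bz=\mathbf{0}$ in
\eqref{eq:Mshift} gives
\begin{equation}\label{eq:error}
\DL=\frac{1}{L}\sum_{t=1}^{L}\bR(\bx_{t})\bZ_{t}\bR(\bx_{t})^{\top}.
\end{equation}
Each entry of $\DL$ is thus a sum of $N^{2}$ averages
$\frac{1}{L}\sum_{t\le L}w_{t}\xi_{t}$, where $\xi_{t}$ is a fixed entry of
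$\bZ_{t}$. The weights $w_{t}$ are deterministic, and they are bounded by
Assumption~\ref{as:data}.

If the weights take only the values $0$ and $1$, such an average tends to zero
a.s. Indeed, either finitely many terms are selected, or the strong law applies
to the selected subsequence, which has at most $L$ terms up to index $L$. By
linearity, the same holds for weights with finitely many values. In general,
round each $w_{t}$ down to a multiple of $1/q$, where $q$ is a positive integer.
The rounded weights take finitely many values, so a.s.
\[
\limsup_{L\to\infty}\Big|\frac{1}{L}\sum_{t=1}^{L}w_{t}\xi_{t}\Big|
\le\lim_{L\to\infty}\frac{1}{qL}\sum_{t=1}^{L}|\xi_{t}|
=\frac{\EX|\xi_{1}|}{q}.
\]
Let $q\to\infty$.
\end{proof}

As in \cite{rainfit}, the estimation error is measured by
\[
d_{L}=\min\{\|\ha-\astar\|,\ \|\ha+\astar\|\}.
\]
Let $\lambda_{L}\ge0$ be the second smallest eigenvalue of $\ML$, which is its
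smallest eigenvalue on the orthogonal complement of $\astar$. The null space of
$\ML$ has dimension one exactly when $\lambda_{L}>0$. It has dimension one
\emph{in the limit}, meaning at every limit point of the bounded sequence $\ML$,
exactly when
\begin{equation}\label{eq:nullity}
\liminf_{L\to\infty}\lambda_{L}>0.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:features}--\ref{as:data},
\begin{equation}\label{eq:main}
\lambda_{L}d_{L}\le2\sqrt{2}\,\|\DL\|\longrightarrow0\quad\text{a.s.}
\end{equation}
In particular, if the null space has dimension one in the limit, then
$d_{L}\to0$ a.s.
\end{theorem}
\begin{proof}
Write $\ha=c\,\astar+\bu$ with $\bu\perp\astar$. Then
$d_{L}^{2}=2-2|c|\le2-2c^{2}=2\|\bu\|^{2}$. Since $\ML\astar=\mathbf{0}$ and
$\ha$ minimizes $\|\hML\mathbf{a}\|$ over unit vectors,
\[
\lambda_{L}\|\bu\|\le\|\ML\ha\|
\le\|\hML\ha\|+\|\DL\|
\le\|\hML\astar\|+\|\DL\|
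\le2\|\DL\|.
\]
This is the inequality in \eqref{eq:main}, and Lemma~\ref{lem:matrix} gives the
limit.
\end{proof}

The proof of the convergence theorem is now complete. The two remarks below
address comments that accompany it in \cite{rainfit}.

\begin{remark}
Suppose that the entries of the summands in \eqref{eq:error} lie in $[-K,K]$. By
Hoeffding's inequality \cite{hoeffding}, an average of $L$ independent centered
variables in $[-K,K]$ exceeds $s$ in absolute value with probability at most
$2e^{-Ls^{2}/(2K^{2})}$. A union bound over the entries of $\DL$ and
\eqref{eq:main} give, for $\delta>0$,
\[
\Pr(d_{L}>\delta)\le
2N^{2}\exp\Big(-\frac{L\lambda_{L}^{2}\delta^{2}}{16N^{2}K^{2}}\Big).
\]
Under \eqref{eq:nullity}, the exponential rate for the matrix entries therefore
passes to the coefficient vector.
\end{remark}

\begin{remark}\label{rem:grid}
The experiments in \cite{rainfit} choose $\bth$ from a finite grid by minimizing
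the smallest singular value $\sigma_{\min}$ of $\hML$. This requires an
identifiability condition, because an unknown noise mean can be confused with a
translation of the surface. Suppose that the grid contains the true parameter,
that all candidates satisfy Assumption~\ref{as:invertible}, and that
$\liminf_{L}\sigma_{\min}(\EX[\hML(\bth')])>0$ for every wrong candidate $\bth'$.
Identity \eqref{eq:Mhatshift} holds for each candidate. Centering $\bZ_{t}$ at
its true mean in the proof of Lemma~\ref{lem:matrix} then gives
$\hML(\bth')-\EX[\hML(\bth')]\to\mathbf{0}$ a.s. At the true parameter,
$\sigma_{\min}(\hML)\le\|\DL\|\to0$. Hence, a.s., the true parameter is chosen
for all large $L$, and Theorem~\ref{thm:main} applies.
\end{remark}

\section{Dimension of the Null Space}\label{sec:null}
It remains to compare \eqref{eq:nullity} with the weaker requirement that the
null space have dimension one at finite $L$. This section concerns the statement
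of the theorem and plays no part in its proof.

\subsection{Randomly Sampled Points}
For points drawn from a distribution on the surface, the weaker requirement is
enough.

\begin{corollary}\label{cor:random}
Let the points $\bx_{t}$ be i.i.d.\ and independent of the noise, and let
Assumptions \ref{as:features}--\ref{as:data} hold with nonrandom $\astar$ and
$c_{1}$. If, for some $L$, the null space of $\ML$ has dimension one with
positive probability, then $d_{L}\to0$ a.s.
\end{corollary}
\begin{proof}
By the strong law, $\ML\to\overline{\bM}=\EX[\bM(\bx_{1})]$ a.s. Suppose that a
nonzero $\bu\perp\astar$ satisfies $\bu^{\top}\overline{\bM}\bu=0$. Then, a.s.,
$\bb(\bx_{t})^{\top}\bu=0$ for all $t$, so every $\ML$ annihilates both $\bu$ and
$\astar$. This contradicts the hypothesis. Thus $\overline{\bM}$ has a
one-dimensional null space, and \eqref{eq:nullity} holds a.s. Apply
Theorem~\ref{thm:main} conditionally on the points.
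\end{proof}

\subsection{Deterministic Points}
For arbitrary points, \eqref{eq:nullity} cannot be replaced by $\lambda_{L}>0$.
The following example uses Le Cam's two-point method (see
\cite[Ch.~2]{tsybakov}).

\begin{example}\label{ex:counter}
Take $\bb(\bx)=[1,x_{1},x_{2}]^{\top}$ and standard Gaussian noise in
$\mathbb{R}^{2}$. Consider the two sequences
\[
\bx_{t}=[2^{-t},0]^{\top},\qquad \bx'_{t}=[0,2^{-t}]^{\top}.
\]
Both satisfy Assumptions \ref{as:features}--\ref{as:data}. For every $L\ge2$,
their null spaces have dimension one and are spanned by $\mathbf{e}_{3}$ and
$\mathbf{e}_{2}$, respectively. Let $P_{L}$ and $P'_{L}$ be the corresponding
laws of the first $L$ measurements. A Gaussian integration gives
\[
\int\Big(\frac{dP'_{L}}{dP_{L}}\Big)^{2}dP_{L}
=\exp\Big(\sum_{t=1}^{L}\|\bx_{t}-\bx'_{t}\|^{2}\Big)\le e^{2/3}.
\]
By the Cauchy--Schwarz inequality, $P'_{L}(B)^{2}\le e^{2/3}P_{L}(B)$ for every
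event $B$. Given any estimator, let $B_{L}$ be the event that its output lies
within $1/2$ of $\{\mathbf{e}_{2},-\mathbf{e}_{2}\}$. Convergence for both
sequences would force $P'_{L}(B_{L})\to1$ and $P_{L}(B_{L})\to0$, which is
impossible. Every estimator, RAIN-FIT included, therefore fails on at least one
of the two sequences.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have proved the convergence of RAIN-FIT from the fact that the compensated
matrix transforms under translation exactly as the noiseless one does. The
i.i.d.\ strong law and the minimizing property of the estimate then give
$\lambda_{L}d_{L}\to0$ a.s.\ under the four assumptions of \cite{rainfit}, with
no additional moments. The coefficient vector is recovered whenever the noiseless
null space has dimension one in the limit. For i.i.d.\ points this follows from
dimension one at a finite sample size, and for deterministic points it cannot be
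omitted.

\end{document}
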